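# A Short Proof, and a Correction, of the Equivalence Theorem for Robust Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wong, Yao and Lee (2014) state that a penalized M-type estimator for a generalized additive model, with weights evaluated at the true function, is asymptotically equivalent to a least squares fit to pseudo data. Their statement leaves three conditions tacit: the reproducing kernel is bounded, the design controls the $L_2$ norm in their compactness assumption, and the variances of the pseudo data stay away from zero. The last is automatic for monotone scores. We show by examples that none of the three can be deleted. With them, we prove the whole conclusion for all the smoothing parameters and scores originally allowed. The proof consists of a fourth-moment calculation and a minimization over a ball, and uses no covering argument or fixed point theorem. It also handles, without the three conditions, the nearly linear scores to which the original argument applies.

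**Key Words:** Leverage; M-estimation; Pseudo data; Reproducing kernel Hilbert space; Robust smoothing.

## 1 Introduction

Robust estimators for generalized additive models solve nonlinear equations and are harder to analyze than linear smoothers. One remedy is to compare them with a linear smoother applied to unobservable pseudo data. Theorem 1 of Wong, Yao and Lee (2014), henceforth WYL, asserts that the distance between the two fits is negligible relative to the error of the linear one. All our comments on that paper refer to its manuscript of April 22, 2012.

Such comparisons go back to Huber (1973) for linear regression and Cox (1983) for smoothing splines. Oh *et al.* (2007) work in a reproducing kernel Hilbert space (RKHS), and WYL adapt their argument, which rests on finite covers and Brouwer's theorem. These two papers are the closest to the present one. Kalogridis and Van Aelst (2020) obtain the equivalence for penalized splines under conditions on the knots and the design. Shang and Cheng (2013) derive a related Bahadur representation for smoothing splines from a concentration inequality. Convergence rates for wider classes of losses are given by Kalogridis (2020) for splines, and by Kalogridis (2026) for an RKHS using the Rademacher contraction principle.

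This article gives an elementary proof of the WYL theorem. The statement first needs a correction, because it is false if the design or the kernel is unrestricted. We therefore make explicit that the kernel is bounded, that the design controls the $L_2$ norm, and that the pseudo data are nondegenerate. We add no rate condition, no assumption on eigenvalues or eigenfunctions, and no monotonicity of the score.

The simplification comes from one observation. The only part of the linearization error that requires uniform probabilistic control is a single random matrix, and the trace of its fourth power is already small enough. The individual tools are borrowed. The linearization is that of Huber and Cox. Norms that depend on the smoothing parameter are used by Eggermont and LaRiccia (2009), Shang and Cheng (2013) and Kalogridis (2020). Trace moments go back to Wigner (1955). Finding a root by minimizing over a ball is standard (e.g., Fan and Li, 2001), and our bias argument is the usual one for Tikhonov regularization (e.g., Engl *et al.*, 1996).

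Section 2 sets up the problem, Section 3 states the theorem, and Section 4 shows why the correction is needed. Section 5 concludes. The proof of the theorem is in Appendix A, and the examples are verified in Appendix B.

## 2 Background

### 2.1 Notation and Definitions

We use the setting of Section 4 of WYL. The design points $x_1,\dots,x_n$ are fixed, or conditioned upon. The responses $y_i$ are independent and come from an exponential family, with means $\mu_i=g^{-1}\{f(x_i)\}$ and variances $V(\mu_i)$. For a score function $\phi$, put
$$
r_i=\frac{y_i-\mu_i}{V^{1/2}(\mu_i)},\qquad \zeta_i=\frac1{E\phi'(r_i)},\qquad \rho_i(t)=\zeta_i\{\phi(t)-E\phi(r_i)\},\qquad e_i=\rho_i(r_i).
$$
Thus $Ee_i=0$ and $E\rho_i'(r_i)=1$. Let $\mathbf W$ be diagonal with entries $w_{ii}=[V(\mu_i)g'(\mu_i)^2]^{-1}$. As in the proof of WYL, the weights and the centering of $\rho_i$ are evaluated at the true means.

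For a function $h$, write $\mathbf h=(h(x_1),\dots,h(x_n))^{\mathrm T}$ and $\mathbf h_w=\mathbf W^{1/2}\mathbf h$. The Euclidean norm is $\|\cdot\|$, and $\|h\|_n^2=\|\mathbf h\|_n^2=\|\mathbf h\|^2/n$.

The function $f$ belongs to an RKHS $\mathcal H$ with kernel $K$, and the penalty is $J(h)=\|h\|_{\mathcal H}^2$. A vector of fitted values is identified with its interpolant of least norm. Its penalty is then $\mathbf h_w^{\mathrm T}\mathbf R\mathbf h_w$, where $\mathbf R=\mathbf K_w^{-1}$, $\mathbf K_w=\mathbf W^{1/2}\mathbf K\mathbf W^{1/2}$, and $\mathbf K=\{K(x_i,x_j)\}$. This matrix representation, which WYL also use, presupposes that $\mathbf K$ is invertible for every $n$. In particular $\mathcal H$ is infinite dimensional.

With smoothing parameter $\lambda=\lambda_n$, the smoothing matrix and the pseudo-data fit are
$$
\mathbf H=(\mathbf I+2\lambda\mathbf R)^{-1},\qquad \tilde{\mathbf f}_w=\mathbf H(\mathbf f_w+\mathbf e).\tag{1}
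$$
Put $C_n=E\|\tilde{\mathbf f}-\mathbf f\|_n^2$. A robust estimator $\hat f$ is a solution $h$ of
$$
\rho_i(r_i+f_{w,i}-h_{w,i})=2\lambda(\mathbf R\mathbf h_w)_i,\qquad i=1,\dots,n.\tag{2}
$$

### 2.2 The Original Argument

WYL bound the difference of two score maps on a finite cover, transfer the bound to shrinking neighborhoods, and apply Brouwer's theorem. To control the quadratic remainder, the proof of their Lemma A2 makes a further supposition, presented as costing no generality:

**(S)** The score may depend on $n$. Its second derivative is bounded uniformly in $n$ and vanishes outside a set $\Delta_n$ whose measure $|\Delta_n|$ tends to zero.

In fact (S) forces $\sup_{t,t'}|\phi'(t)-\phi'(t')|=O(|\Delta_n|)$, so the score is nearly linear. This excludes every fixed nonlinear score. It also excludes every smoothing of Huber's score, whose slope falls from one to zero. Our main proof does not use (S).

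## 3 Asymptotic Equivalence

The assumptions of WYL are as follows.

**(A.1)** $f$ is bounded. As WYL explain, this is meant to keep the $\mu_i$ in a compact subset of the open mean space, on which the weights, their reciprocals and the scaling function $\zeta$ are bounded.

**(A.2)** The variances of the $\phi(r_i)$ are bounded, and so are $\phi'$ and $\phi''$.

**(A.3)** $\lambda/n\to0$, $d=\max_iH_{ii}\to0$, and $\operatorname{tr}\mathbf H\le K_0\lambda$ for a constant $K_0$.

**(A.4)** The ball $\mathcal C=\{h\in\mathcal H:\|h\|_{\mathcal H}\le G\}$ is compact in the $L_2$ norm.

Note that $\sup_iEe_i^4$ is bounded, because $\phi$ is Lipschitz and the moments of an exponential family are bounded on compact sets of means. Note also that (A.4) holds for every radius $G$ if it holds for one.

We make three further conditions explicit.

**(B.1)** Every member of $\mathcal H$ is bounded.

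This is (A.1) imposed on the whole model class. By the uniform boundedness principle, it is equivalent to $\sup_tK(t,t)<\infty$.

**(B.2)** The $L_2$ norm in (A.4) is a norm on $\mathcal H$, and $\|h_n\|_{L_2}\to0$ whenever $h_n\in\mathcal C$ and $\|h_n\|_n\to0$.

WYL pass between $L_2$ balls and $\|\cdot\|_n$ balls without comment, and (B.2) is a one-sided form of that identification. The implication in (B.2) holds whenever $\|h\|_n\to\|h\|_{L_2}$ uniformly on $\mathcal C$. By the Arzelà–Ascoli theorem, this covers continuous kernels on compact domains when the design converges weakly to the measure defining $L_2$. It also covers almost every design sampled independently from that measure, if $K$ is bounded and measurable and $\mathcal H$ is separable. To see this, apply the strong law to the Hilbert–Schmidt operators $K(x_i,\cdot)\otimes K(x_i,\cdot)$.

**(B.3)** The variances of the $\phi(r_i)$ are bounded away from zero.

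This follows from (A.1) and (A.2) if $\phi$ is monotone, as Huber-type scores are, or if the support of the response is an interval. Indeed, the variance is continuous in $\mu$. If it vanished, $\phi$ would be constant on the convex hull of the support of the residual $r$. Then $E\phi'(r)=0$, contradicting the boundedness of $\zeta$.

**Theorem 1.** *Assume (A.1)–(A.4), read with (B.1)–(B.3), and let the constant $G$ be sufficiently large. Then $C_n\to0$, and there is an estimator $\hat f$ which, with probability tending to one, solves (2) and belongs to $\mathcal C$. It satisfies*
$$
C_n^{-1/2}\|\tilde{\mathbf f}-\hat{\mathbf f}\|_n\xrightarrow{P}0 .
$$
*In particular $\|\hat{\mathbf f}-\mathbf f\|_n=O_P(C_n^{1/2})$, so $\hat f$ is consistent.*

If $\phi$ is monotone then $\rho_i'\ge0$, so (2) is the stationarity condition of a strictly convex function and has at most one solution. The theorem then describes that solution.

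The case covered by the original argument needs none of (B.1)–(B.3).

**Proposition 1.** *Assume (S) and (A.1)–(A.4), with bounds uniform in $n$. Then $C_n\to0$, and there is an estimator that solves (2) with probability tending to one and satisfies $J(\hat f)=O_P(1)$ and $\|\tilde{\mathbf f}-\hat{\mathbf f}\|_n\le\epsilon_nC_n^{1/2}$ for some $\epsilon_n\to0$.*

The bound $J(\hat f)=O_P(1)$ is the sense in which the proof of WYL places $\hat f$ in $\mathcal C$. Both results are proved in Appendix A.

## 4 Counterexamples

Conditions (B.1)–(B.3) are not artifacts of our method.

**Proposition 2.** *For each of (B.1) and (B.2) there is a model satisfying all the other assumptions of Theorem 1 in which, with probability tending to one, $C_n^{-1/2}\|\tilde{\mathbf f}-\hat{\mathbf f}\|_n$ exceeds a fixed positive constant for every solution $\hat f$ of (2). If (B.3) alone is deleted, $C_n$ can be zero.*

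The first two examples use Gaussian responses and a smoothed Huber score. In each, a small group of design points carries a fixed share of the squared error. On that group the bias does not vanish, so the linear approximation of the score fails. Details are in Appendix B.

## 5 Concluding Remarks

Under (A.1)–(A.4) and (B.1)–(B.3), the equivalence follows from three deterministic facts about the smoother and a count of paired indices. Compactness is used only to know that $\mathcal C$ is bounded in $L_2$. A remark at the end of Appendix A extends the proof to seminorm penalties, such as those of smoothing splines.

Like the theorem of WYL, ours concerns equation (2), in which the weights and centering are those of the true function. It makes no claim about equations in which these are re-estimated.

## A Auxiliary Lemmas and Proofs

Below, $M$ is a finite constant that does not depend on $n$ and may change from line to line. Let $\tau=\operatorname{tr}\mathbf H^2=\sum_{i,j}H_{ij}^2$. Since $\mathbf 0\prec\mathbf H\preceq\mathbf I$, we have $|H_{ij}|\le d$, $(\mathbf H^2)_{ii}\le d$ and $\tau\le\operatorname{tr}\mathbf H\le K_0\lambda$. For $\mathbf a\in\mathbb R^n$, define
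$$
\|\mathbf a\|_\lambda^2=\mathbf a^{\mathrm T}\mathbf H^{-1}\mathbf a=\|\mathbf a\|^2+2\lambda\,\mathbf a^{\mathrm T}\mathbf R\mathbf a ,
$$
and let $\mathbf a^2$ be the coordinatewise square. Cauchy–Schwarz gives $a_i^2\le H_{ii}\|\mathbf a\|_\lambda^2$, and hence
$$
\|\mathbf a^2\|\le d^{1/2}\|\mathbf a\|_\lambda\|\mathbf a\| .\tag{3}
$$
The error of the pseudo-data fit is
$$
\mathbf u=\tilde{\mathbf f}_w-\mathbf f_w=\mathbf b+\mathbf H\mathbf e,\qquad\text{where }\ \mathbf b=(\mathbf H-\mathbf I)\mathbf f_w .
$$
Put $s^2=E\|\mathbf u\|^2$. By (A.1), $s^2\asymp nC_n$. The two lemmas are stated under the assumptions of Theorem 1.

**Lemma A1.** *(Leverage, bias and dimension). We have $\lambda d=O(1)$, $\|\mathbf b\|_\lambda^2=o(\lambda)$ and $\tau\to\infty$.*

*Proof of Lemma A1.* The first claim follows from $\mathbf H\preceq\mathbf K_w/(2\lambda)$ and (B.1).

For the second, let $\beta_n$ be the interpolant of $\mathbf W^{-1/2}\mathbf b$. Since $\mathbf H^{-1}\mathbf b=-2\lambda\mathbf R\mathbf f_w$,
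$$
\|\mathbf b\|^2+2\lambda\|\beta_n\|_{\mathcal H}^2=\|\mathbf b\|_\lambda^2=-2\lambda\langle\beta_n,f\rangle_{\mathcal H}.
$$
Therefore $\|\beta_n\|_{\mathcal H}\le\|f\|_{\mathcal H}$ and
$$
\|\mathbf b\|_\lambda^2\le2\lambda J(f).\tag{4}
$$
It follows that $\|\beta_n\|_n^2=O(\lambda/n)\to0$, so $\beta_n\to0$ in $L_2$ by (B.2). The inclusion of $\mathcal H$ in $L_2$ is bounded and injective, so zero is the only weak cluster point of the bounded sequence $\beta_n$ in $\mathcal H$. Hence $\langle\beta_n,f\rangle_{\mathcal H}\to0$.

For the third, fix a subspace of $\mathcal H$ of any finite dimension $p$. On its unit sphere $\|h\|_{L_2}$ is bounded away from zero. By (B.2), so is $\|h\|_n$ for large $n$. As $\lambda/n\to0$, eventually $\|\mathbf h_w\|^2\ge2\lambda J(h)\ge2\lambda\mathbf h_w^{\mathrm T}\mathbf R\mathbf h_w$ on this subspace. Thus $\|\mathbf a\|_\lambda^2\le2\|\mathbf a\|^2$ on a $p$-dimensional subspace of $\mathbb R^n$. By the min–max principle, $\mathbf H$ has $p$ eigenvalues that are at least $1/2$, so $\tau\ge p/4$. ∎

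Since $s^2=\|\mathbf b\|^2+\sum_i(\mathbf H^2)_{ii}Ee_i^2$, conditions (B.3) and (A.3) together with (4) give
$$
\tau/M\le s^2\le M\lambda .\tag{5}
$$
Consequently $C_n=O(\lambda/n)\to0$, while $s\to\infty$ and $\lambda\to\infty$.

**Lemma A2.** *(Fourth moments). Let $\delta_i=1-\rho_i'(r_i)$ and $\mathbf D=\operatorname{diag}(\delta_i)$, and let $\eta$ be the operator norm of $\mathbf H^{1/2}\mathbf D\mathbf H^{1/2}$. Then*
$$
E\eta^4\le Md^2\tau,\qquad E\|(\mathbf H\mathbf e)^2\|^2\le Md\tau,\qquad \Pr(\|\mathbf u\|_\lambda^2\le M\lambda)\to1 .
$$

*Proof of Lemma A2.* The $\delta_i$ are independent and centered, with bounded fourth moments. So $E(\delta_i\delta_j\delta_k\delta_l)$ vanishes unless the indices split into two equal pairs, in which case it lies in $[0,M]$. Summing over the three pairings,
$$
\begin{aligned}
E\eta^4\le E\operatorname{tr}\{(\mathbf H\mathbf D)^4\}&=\sum_{i,j,k,l}H_{ij}H_{jk}H_{kl}H_{li}\,E(\delta_i\delta_j\delta_k\delta_l)\\
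&\le M\sum_{i,j}\big(2H_{ii}H_{jj}H_{ij}^2+H_{ij}^4\big)\le 3Md^2\tau .
\end{aligned}
$$
The same rule applies to the $e_i$. It gives $E(\mathbf H\mathbf e)_i^4\le M\{(\mathbf H^2)_{ii}\}^2\le Md(\mathbf H^2)_{ii}$, and summing over $i$ proves the second claim.

It also shows that $\|\mathbf H\mathbf e\|_\lambda^2=\mathbf e^{\mathrm T}\mathbf H\mathbf e$ has mean at most $M\operatorname{tr}\mathbf H=O(\lambda)$ and variance
$$
\sum_iH_{ii}^2\operatorname{var}(e_i^2)+2\sum_{i\ne j}H_{ij}^2\,Ee_i^2\,Ee_j^2\le M\tau=o(\lambda^2).
$$
Chebyshev's inequality and (4) prove the third claim. ∎

*Proof of Theorem 1.* Define $N_i(t)=\rho_i(r_i-t)-e_i+t$ and $\mathbf N(\mathbf a)=(N_i(a_i))_{i\le n}$. By Taylor's theorem, $|N_i(t)-\delta_it|\le Mt^2$. Substitute $\mathbf h_w=\tilde{\mathbf f}_w+\mathbf v$ in (2). Since $2\lambda\mathbf R\tilde{\mathbf f}_w=\mathbf e-\mathbf u$ by (1), the equation becomes
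$$
\mathbf H^{-1}\mathbf v=\mathbf N(\mathbf u+\mathbf v).\tag{6}
$$

We first bound the right side. Let $0<\epsilon\le1$ and $\|\mathbf v\|_\lambda\le\epsilon s$. Using $\|\mathbf H^{1/2}\mathbf D\mathbf a\|\le\eta\|\mathbf a\|_\lambda$ and $\mathbf H\preceq\mathbf I$,
$$
\|\mathbf H^{1/2}\mathbf N(\mathbf u+\mathbf v)\|\le\eta\,(\|\mathbf u\|_\lambda+s)+M\big\{\|(\mathbf H\mathbf e)^2\|+\|\mathbf b^2\|+\|\mathbf v^2\|\big\}.
$$
By the two lemmas, (3) and (5), the four terms satisfy
$$
\begin{aligned}
\eta\,(\|\mathbf u\|_\lambda+s)&=O_P\{(\lambda d)^{1/2}\tau^{1/4}\}=O_P(s^{1/2}),\\
\|(\mathbf H\mathbf e)^2\|&=O_P\{(d\tau)^{1/2}\}=O_P(1),\\
\|\mathbf b^2\|&\le d^{1/2}\|\mathbf b\|_\lambda\,s=o(s),\\
\|\mathbf v^2\|&\le d^{1/2}\epsilon^2s^2\le M\epsilon^2s .
\end{aligned}
$$
The first three involve neither $\mathbf v$ nor $\epsilon$, and they are $o_P(s)$ because $s\to\infty$. Thus there is $Z_n\xrightarrow{P}0$ such that, for all $\epsilon\in(0,1]$,
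$$
\sup_{\|\mathbf v\|_\lambda\le\epsilon s}\|\mathbf H^{1/2}\mathbf N(\mathbf u+\mathbf v)\|\le(Z_n+M\epsilon^2)\,s .\tag{7}
$$
Choose constants $\epsilon_n\to0$ in $(0,1]$ so slowly that the event $\Omega_n=\{Z_n+M\epsilon_n^2<\epsilon_n\}$ has probability tending to one.

Now let $\hat{\mathbf v}$ be a measurably chosen minimizer, over the compact ball $\|\mathbf v\|_\lambda\le\epsilon_ns$, of
$$
Q(\mathbf v)=\tfrac12\|\mathbf v\|_\lambda^2-\sum_{i=1}^n\int_0^{u_i+v_i}N_i(t)\,dt .
$$
The equation $\nabla Q=\mathbf 0$ is (6). On $\Omega_n$, every boundary point of the ball satisfies
$$
\mathbf v^{\mathrm T}\nabla Q(\mathbf v)\ge\|\mathbf v\|_\lambda\big\{\|\mathbf v\|_\lambda-\|\mathbf H^{1/2}\mathbf N(\mathbf u+\mathbf v)\|\big\}>0
$$
by (7), so $Q$ decreases on moving inward. Hence $\hat{\mathbf v}$ is interior, and $\hat{\mathbf f}_w=\tilde{\mathbf f}_w+\hat{\mathbf v}$ solves (2) on $\Omega_n$.

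Finally, $\|\hat{\mathbf v}\|\le\epsilon_ns$ gives $\|\hat{\mathbf f}-\tilde{\mathbf f}\|_n\le M\epsilon_nC_n^{1/2}$. Moreover,
$$
\|\hat f\|_{\mathcal H}\le\|f\|_{\mathcal H}+(2\lambda)^{-1/2}(\|\mathbf u\|_\lambda+s).\tag{8}
$$
By Lemma A2 and (5), the right side is below a fixed constant with probability tending to one. Any $G$ at least that large will do. ∎

*Proof of Proposition 1.* Inequality (4) did not use (B.1)–(B.3). It gives $s^2\le E\|\mathbf u\|_\lambda^2=\|\mathbf b\|_\lambda^2+\sum_iH_{ii}Ee_i^2=O(\lambda)$, so $C_n\to0$. If $s=0$, take $\hat f=\tilde f$. Otherwise, note that under (S) the derivative $N_i'(t)=\zeta_i\{E\phi'(r_i)-\phi'(r_i-t)\}$ is bounded by $M|\Delta_n|$, and $N_i(0)=0$. So (7) holds with $Z_n=M|\Delta_n|(\|\mathbf u\|/s+1)$. The minimization is unchanged, and (8) with Markov's inequality gives $J(\hat f)=O_P(1)$. ∎

**Remark.** For smoothing splines $J^{1/2}$ is only a seminorm, with $\|h\|_{\mathcal H}^2\asymp J(h)+\|h\|_{L_2}^2$, and interpolants minimize $J$. Theorem 1 remains true in this setting. By (B.2), $\|h\|_{\mathcal H}^2\le M\{J(h)+\|h\|_n^2\}$ for all $h$ and large $n$. Otherwise there would be unit vectors along which $J$, $\|\cdot\|_n$ and hence $\|\cdot\|_{L_2}$ all tend to zero.

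With (B.1), this inequality gives $a_i^2\le M\|\mathbf a\|_\lambda^2/\lambda$. Taking $\mathbf a$ to be the $i$th column of $\mathbf H$ yields $\lambda d=O(1)$. In the bias identity and in (8), use the bilinear form and seminorm of $J$. The same inequality then bounds $\|\beta_n\|_{\mathcal H}$ and $\|\hat f\|_{\mathcal H}$, and the other steps are unchanged.

## B Proof of Proposition 2

Take Gaussian responses with unit variance and the identity link, so that $\mathbf W=\mathbf I$. Let $\phi$ be a smoothed Huber score, and put $B=\sup_t|\rho_i(t)|$, which does not depend on $i$. The function
$$
\Gamma(t)=\tfrac32+\sum_{l\ge1}2^{-l-1}\cos(2\pi lt)
$$
satisfies $1\le\Gamma\le2$ and is strictly positive definite on the circle. The domain will be a union of intervals $T_k=[k,k+1)$. Set $K(t,t')=c_k\Gamma(t-t')$ when $t,t'\in T_k$, and $K=0$ across different intervals. Let $f\equiv6B$, which belongs to $\mathcal H$ if $\sum_kc_k^{-1}<\infty$. Conditions (A.1), (A.2) and (B.3) hold.

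Place $n_k$ equally spaced points in $T_k$. The corresponding block of $\mathbf K$ is circulant, and the constant vector is an eigenvector with eigenvalue $\theta_k\in[c_kn_k,2c_kn_k]$. For $x_i\in T_k$ we therefore have $H_{ii}\le c_k/\lambda$ and $E\tilde f(x_i)=6B\theta_k/(\theta_k+2\lambda)$. Summing over the occupied intervals,
$$
\operatorname{tr}\mathbf H\le\sum_k\frac{c_kn_k}{\lambda},\qquad nC_n\le M\sum_k\Big(\frac{\lambda^2}{c_k^2n_k}+\frac{c_kn_k}{\lambda}\Big).\tag{9}
$$

Choose an index $j$ and set $\lambda=c_jn_j$. On $T_j$ we have $E\tilde f(x_i)\ge2B$, and the variances of the $\tilde f(x_i)$ sum to at most $B^2$. On the other hand, (2) says that $\hat{\mathbf f}$ is $\mathbf K/(2\lambda)$ times a vector with entries bounded by $B$. So every solution has $|\hat f(x_i)|\le B$ on $T_j$, and
$$
\|\tilde{\mathbf f}-\hat{\mathbf f}\|\ge Bn_j^{1/2}-O_P(1).
$$
The equivalence therefore fails whenever $n_j\to\infty$ and $nC_n=O(n_j)$.

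*Deleting (B.2).* Use two intervals with Lebesgue measure and $c_1=c_2=1$. Take $j=2$, $n_2=\lfloor n^{1/2}\rfloor$ and $n_1=n-n_2$. Then (B.1) holds, and (A.4) follows from the Arzelà–Ascoli theorem. We have $d\le1/\lambda$, and (9) gives (A.3) and $nC_n=O(n_2)$.

*Deleting (B.1).* Use all $k\ge1$, with $c_k=2^k$, and let the measure defining $L_2$ have density $p_k=7\cdot8^{-k}$ on $T_k$. Take $j=\lfloor\log_{64}n\rfloor$ and $n_k=\lfloor np_k\rfloor$ for $2\le k\le j$, and put the remaining points in $T_1$. Then $n_k\asymp8^{2j-k}$ for $k\le j$, $\lambda\asymp16^j$ and $d\le1/n_j$. By (9), $\operatorname{tr}\mathbf H=O(4^j)$ and $nC_n=O(8^j)=O(n_j)$. In particular (A.3) holds.

The members of $\mathcal C$ are equicontinuous on each $T_k$ and satisfy $h^2\le2^{k+1}G^2$ there. So the intervals beyond $k_0$ contribute $O(4^{-k_0})$ to both $\|h\|_n^2$ and $\|h\|_{L_2}^2$, uniformly on $\mathcal C$. Since $n_k/n\to p_k$, it follows that $\mathcal C$ is compact and that $\|h\|_n\to\|h\|_{L_2}$ uniformly on $\mathcal C$. Thus (A.4) and (B.2) hold.

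*Deleting (B.3).* Use the single interval $T_1$ with $c_1=1$ and $\lambda=n^{1/2}$. Take Poisson responses with the log link, $f=0$ and $\phi(t)=\sin(2\pi t)$. The residuals $r_i=y_i-1$ are integers, so $\phi(r_i)=0$ and $\phi'(r_i)=2\pi$. All the other assumptions hold, but $\tilde f=f$ and $C_n=0$. ∎
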